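# A Short Proof of Global Linear Convergence for the Inexact Dual Augmented Lagrangian Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Hu and Obozinski (2018) that their inexact dual augmented Lagrangian method (IDAL) for learning conditional random fields (CRFs) converges linearly in the primal and in the dual. The error bound imported by the original analysis is replaced by an argument on a single line segment, and the matrix recursion by one scalar potential. The constants are explicit, and no bound on the multipliers is assumed. The proof also shows that it suffices to reduce the expected inner gap by any fixed factor smaller than 1/9 per epoch. This threshold is sharp, and it removes a logarithm from the rate.

## 1 Introduction

The cost of training a CRF is usually dominated by repeated inference on the whole graph. Dual methods can avoid this cost by updating one clique at a time, provided that they keep the clique marginals consistent. IDAL does so with an augmented Lagrangian. It alternates a fixed number of warm-started stochastic dual coordinate ascent (SDCA) updates with a gradient step on the multiplier.

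The main theorem of Hu and Obozinski (2018), their Lemma 1 with its corollaries, states that this scheme converges linearly. Their proof controls the gradient error by Fenchel conjugacy, derives two coupled recursions, and diagonalizes a matrix. Its deepest step is a lower bound on the multiplier gradient, which is taken from the error bound theory of Hong and Luo (2017).

Our proof has three elementary steps.

1. The inner and outer gaps are both nonnegative smooth functions of the multiplier, so the same descent inequality controls both.
2. We write an inner maximizer as a mixture with as much weight as possible on a feasible point. Stationarity along the resulting segment gives the lower bound on the gradient.
3. One potential contracts in expectation at every epoch.

The argument uses no error bound theorem, no optimal multiplier and no strong concavity of the entropy.

Section 2 reviews earlier work. Sections 3 and 4 recall the problem and the algorithm, and Section 5 states the results. The entire proof of the main theorem is in Appendix A. Appendices B and C derive its consequences, and Appendix D shows the limits of its hypothesis.

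## 2 Related Work

Tracking the inner and outer gaps together is the approach of Hong and Luo (2017). Their dual error bound belongs to the theory built on Hoffman (1952), and is stated for multipliers in a level set. Hu and Obozinski (2018) apply it to all iterates, which leaves a step to be justified (see Section 5.3). The inequalities of our Lemma A.1 are essentially their Lemmas D.2–D.4, with a shorter derivation. Our treatment of SDCA follows theirs, which comes from Shalev-Shwartz and Zhang (2016).

The closest alternative analysis is that of Gidel et al. (2018), for deterministic Frank-Wolfe inner steps. They raised a similar concern about the use of the Hong-Luo bound by Yen et al. (2016). Their inequality (26) has the same form as our Lemma A.2. They reach it by first proving, under a Slater condition, a growth theorem for the distance to the set of optimal multipliers, and they then analyze the algorithm in two phases. We obtain the inequality directly, and our analysis has one phase and allows random inner steps.

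Zhang and Luo (2020) prove a global error bound for the inner solution from Hoffman's bound and a decomposition into active sets. When the available bound is local, it is usually combined with a compactness assumption (Alacaoglu et al., 2020) or with a separate bound on the iterates (González-Sanz et al., 2026).

Two of our tools are adapted from other settings. Extremal convex decompositions and constants defined through faces are familiar from the analysis of Frank-Wolfe methods (Garber and Hazan, 2016; Peña and Rodríguez, 2019). Exponentiating a process with negative drift and bounded increments is a classical device (Hajek, 1982).

## 3 Relaxed Formulation of CRF Learning

Let $\mathcal C$ be the set of cliques. The vector $\mu=(\mu_c)_{c\in\mathcal C}$ of clique marginals lies in a product $\mathcal I$ of probability simplices $\triangle_c$. The marginalization constraints are written $A\mu=0$, and $\mathcal L:=\{\mu\in\mathcal I: A\mu=0\}$ is the local polytope. It contains the uniform marginals. We leave aside the trivial case $\mathcal L=\mathcal I$.

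Let $\Psi$ be the feature matrix, $\ell$ the loss vector, and $\lambda,\gamma,\rho>0$. The entropy surrogate $H$ is assumed to be concave on $\mathcal I$ with a Lipschitz gradient. This covers the quadratic surrogates of Hu and Obozinski, such as the Gini entropy $\sum_c(1-\|\mu_c\|^2)$. The primal objective, the dual objective and the augmented Lagrangian are

$$
\begin{aligned}
P(w)&:=\max_{\nu\in\mathcal L}\big[\langle \ell+\Psi^\top w,\nu\rangle+\gamma H(\nu)\big]+\tfrac\lambda2\|w\|^2,\\
D_\infty(\mu)&:=\langle\ell,\mu\rangle+\gamma H(\mu)-\tfrac1{2\lambda}\|\Psi\mu\|^2,\\
D_\rho(\mu,\xi)&:=D_\infty(\mu)+\langle\xi,A\mu\rangle-\tfrac1{2\rho}\|A\mu\|^2 .
\end{aligned}
$$

Model parameters are recovered as $w(\mu):=-\Psi\mu/\lambda$. Put $D^\star:=\max_{\mathcal L}D_\infty$ and $d(\xi):=\max_{\mu\in\mathcal I}D_\rho(\mu,\xi)$. The outer and inner gaps are

$$
\Gamma(\xi):=d(\xi)-D^\star\ge0,\qquad \Delta(\mu,\xi):=d(\xi)-D_\rho(\mu,\xi)\ge0 .
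$$

By Lagrangian duality $D^\star=\min d$, so $\Gamma$ is the suboptimality of $\xi$. The proofs use only $\Gamma\ge0$, which holds because $D_\rho(\cdot,\xi)=D_\infty$ on $\mathcal L$.

A function is *$L$-smooth* if its gradient is $L$-Lipschitz. The conjugate of a closed proper $\frac1\rho$-strongly convex function is $\rho$-smooth (Rockafellar and Wets, 1998, Prop. 12.60). This applies to $d$, which is the conjugate of $y\mapsto\frac1{2\rho}\|y\|^2-\max\{D_\infty(\mu):\mu\in\mathcal I,\ A\mu=y\}$. We let $L_d$ be any smoothness constant of $d$.

## 4 Algorithm

IDAL starts from the uniform marginals $\hat\mu^0$ and from $\xi^1=0$. At epoch $t\ge1$:

1. an inner algorithm $\mathcal A$, started at $\hat\mu^{t-1}$, approximately maximizes $D_\rho(\cdot,\xi^t)$ and returns $\hat\mu^t\in\mathcal I$;
2. the multiplier becomes $\xi^{t+1}=\xi^t-A\hat\mu^t/L_d$.

We write

$$
\Gamma_t:=\Gamma(\xi^t),\qquad \Delta_t^0:=\Delta(\hat\mu^{t-1},\xi^t),\qquad \hat\Delta_t:=\Delta(\hat\mu^t,\xi^t).
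$$

The initial gaps are $\Gamma_0:=\Gamma_1$ and $\hat\Delta_0:=\Delta_1^0$. The requirement on $\mathcal A$ is that, for some $\beta\in(0,1)$ and all $t\geq1$,

$$
\mathbb E_t[\hat\Delta_t]\le\beta\,\Delta_t^0, \tag{1}
$$

where $\mathbb E_t$ is the expectation over the $t$-th call to $\mathcal A$, given the past.

Hu and Obozinski write this hypothesis without displaying the conditioning. Condition (1) is what SDCA, or any algorithm with a linear rate from every starting point, provides. Proposition 3 shows that the theorem would be false if (1) held only after averaging over the past.

## 5 Convergence Analysis

The rate depends on two constants of the problem. Let $\delta$ be the minimum of $\|A\mu\|$ over the faces of $\mathcal I$ that are disjoint from $\mathcal L$. These are finitely many compact sets, and some vertex is one of them, so $0<\delta\le\operatorname{diam}(A\mathcal I)$. Let $\Lambda$ be a smoothness constant of $D_\rho(\cdot,\xi)$ on $\mathcal I$, which does not depend on $\xi$. Fix

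$$
K\ge\max\Big\{\frac\Lambda2\operatorname{diam}(\mathcal I)^2,\ \frac{\operatorname{diam}(A\mathcal I)^2}{2L_d},\ \Gamma(0)\Big\},
\qquad
\kappa_0:=\frac{\delta^2}{2L_dK}\in(0,1]. \tag{2}
$$

### 5.1 Global linear convergence

**Theorem 1.** *Let $r\in(0,1)$ and $q:=1-(1-r)^2\kappa_0$. If (1) holds with $\beta\le r^3/9$, then for all $t\ge1$,*

$$
\mathbb E\big[3\Gamma_t+r\Delta_t^0\big]\le \frac{q^{\,t-1}}{r}\,\big(3\Gamma_0+r\hat\Delta_0\big).
$$

The case $r=3/4$ gives the original statement. From now on, $\kappa:=\kappa_0/16$.

**Corollary 1** (Lemma 1 of Hu and Obozinski)**.** *Let (1) hold with $\beta\in(0,1)$, and let $\lambda_{\max}(\beta)$ be the largest eigenvalue of*

$$
M(\beta)=\begin{bmatrix}6\beta&3\beta\\1&1-\kappa\end{bmatrix}.
$$

*There is $C>0$ such that, for all $t$,*

$$
\big\|(\mathbb E\hat\Delta_t,\ \mathbb E\Gamma_t)\big\|\le C\,\lambda_{\max}(\beta)^t\,\big\|(\hat\Delta_0,\ \Gamma_0)\big\| .
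$$

*If $\lambda_{\max}(\beta)\le1$, one can take $C=6$.*

For any value of $\kappa$ in $(0,1)$, the condition $\lambda_{\max}(\beta)<1$ requires $\det(I-M(\beta))=\kappa(1-6\beta)-3\beta>0$, and hence $\beta<1/9$. The next corollary therefore covers every $\beta$ allowed by the original condition, however $\kappa$ is chosen.

**Corollary 2.** *If (1) holds with $\beta<1/9$, then $\hat\Delta_t$, $\Gamma_t$, $\|A\hat\mu^t\|^2$ and $|D_\infty(\hat\mu^t)-D^\star|$ tend to zero linearly, in expectation and almost surely.*

Now suppose that $\mathcal A$ performs $T_{\rm in}$ steps per epoch, and let $\Delta_t^s$ be the inner gap after $s$ of them. We say that $\mathcal A$ has *rate* $\pi\in(0,1)$ if $\mathbb E_t[\Delta_t^s]\le(1-\pi)^s\Delta_t^0$ for $0\le s\le T_{\rm in}$.

**Corollary 3** (Total number of iterations)**.** *Let $\mathcal A$ have rate $\pi$, with $(1-\pi)^{T_{\rm in}}\le3/64$. After $n=(t-1)T_{\rm in}+s$ inner steps,*

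$$
\mathbb E[\Delta_t^s+\Gamma_t]\le 2(4\Gamma_0+\hat\Delta_0)\Big(1-\frac{\kappa}{T_{\rm in}}\Big)^n .
$$

*For $T_{\rm in}=\big\lceil\frac{\log(\kappa/12)}{\log(1-\pi)}\big\rceil$, the factor per step is at most $1-\frac{\kappa\pi}{2\log(12/\kappa)}$. For $T_{\rm in}=\lceil4/\pi\rceil$, it is at most $1-\frac{\kappa\pi}{5}$.*

The first choice recovers the rate in Corollary 4 of Hu and Obozinski. The second removes the logarithm and does not require knowing $\kappa$.

### 5.2 SDCA and convergence in the primal

Suppose that, on $\mathcal I$,

$$
-D_\rho(\mu,\xi)=\sum_{c\in\mathcal C}f_c(\mu_c)+S(\mu), \tag{3}
$$

where $f_c$ is $\sigma_c$-strongly convex, $S-\frac1{2\lambda}\|\Psi\cdot\|^2$ is convex, and $S$ is $L_c$-smooth in the block $\mu_c$. The multiplier enters $S$ only through a linear term.

Both settings of Hu and Obozinski have this form:

- If $H=\sum_ch_c$ with each $h_c$ strongly concave, take $f_c=-\gamma h_c$.
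- If $-H+\frac1{2\rho}\|A\cdot\|^2$ is strongly convex, then $-\gamma H+\frac1{2\rho}\|A\cdot\|^2$ is $\sigma$-strongly convex for some $\sigma>0$. Take $f_c=\frac\sigma2\|\cdot\|^2$.

An SDCA step draws $c$ uniformly and replaces $\mu_c$ by the minimizer over $v\in\triangle_c$ of

$$
f_c(v)+\langle\nabla_cS(\mu),v-\mu_c\rangle+\tfrac{L_c}2\|v-\mu_c\|^2. \tag{4}
$$

**Proposition 1.** *Under (3), SDCA has rate $\pi=\min_c\frac{\sigma_c}{|\mathcal C|(\sigma_c+L_c)}$.*

**Proposition 2.** *Under (3), with the same $\pi$, all $\mu\in\mathcal I$ and all $\xi$ satisfy*

$$
P(w(\mu))-\min P\le\frac1\pi\Delta(\mu,\xi)+\Gamma(\xi).
$$

This bound does not refer to the inner algorithm. The primal objective thus inherits the rates of Section 5.1 for any $\mathcal A$, which gives Propositions 2 and 3 of Hu and Obozinski together.

### 5.3 Discussion

The original proof uses $\|\nabla d(\xi^t)\|^2\ge2\tau\Gamma_t$ with a fixed $\tau>0$, and sets $\kappa=\tau/L_d$. Such an inequality cannot hold for all multipliers, because $\nabla d$ takes values in the compact set $A\mathcal I$ while $\Gamma$ is unbounded. By Lemma A.2 it holds on $\{\Gamma\le K\}$ with $\tau=\kappa L_d$, so our $\kappa$ has the same meaning on that set.

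If $\Gamma_t$ had a deterministic bound, we could take $K$ above it. Lemmas A.1 and A.2 would then give the recursion with matrix $M(\beta)$ at once, even under the averaged form of (1). The exponential in our potential makes such a bound unnecessary. The next result shows that no such bound is available for SDCA, and that neither the threshold $1/9$ nor the conditioning in (1) can be relaxed. It is not used in the convergence proofs.

**Proposition 3.** *There is a CRF with one edge and the Gini entropy for which:*

*(a) with SDCA, no constant bounds $\sup_t\Gamma_t$ almost surely;*

*(b) some deterministic $\mathcal A$ satisfies (1) with $\beta=1/9$, and $\Gamma_t\not\to0$;*

*(c) for every $\beta>0$, some $\mathcal A$ satisfies $\mathbb E\hat\Delta_t\le\beta\,\mathbb E\Delta_t^0$ for all $t$, and $\mathbb E\Gamma_t$ does not tend to zero linearly.*

## 6 Conclusion

The linear convergence of IDAL follows from the descent inequality, stationarity on one segment, and one potential. With SDCA, $\lceil4/\pi\rceil$ clique updates per epoch suffice, whatever the conditioning of the outer problem. The geometry of the faces enters the rate only through $\delta$, and it would be useful to estimate this constant for particular families of graphs.

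---

# Supplementary Material

## A Proof of Theorem 1 and Corollary 1

### A.1 Two lemmas

Let $h$ be $L_d$-smooth. The descent inequality $h(\xi+v)\le h(\xi)+\langle\nabla h(\xi),v\rangle+\frac{L_d}2\|v\|^2$ (Nesterov, 2004, Lemma 1.2.3) can be written as

$$
h\Big(\xi-\frac{y}{L_d}\Big)\le h(\xi)+\frac{\|y-\nabla h(\xi)\|^2-\|\nabla h(\xi)\|^2}{2L_d}. \tag{5}
$$

If $h\ge0$, the choice $y=\nabla h(\xi)$ gives $\|\nabla h(\xi)\|^2\le2L_d\,h(\xi)$.

**Lemma A.1** (One multiplier step)**.** *For $\mu\in\mathcal I$, let $\xi^+=\xi-A\mu/L_d$ and*

$$
a:=\frac{\|\nabla d(\xi)\|^2}{2L_d},\qquad b:=\frac{\|A\mu-\nabla d(\xi)\|^2}{2L_d}.
$$

*Then $a\le\Gamma(\xi)$, $b\le\Delta(\mu,\xi)$, and*

$$
\Gamma(\xi^+)\le\Gamma(\xi)-a+b,\qquad \Delta(\mu,\xi^+)\le6\Delta(\mu,\xi)+3a .
$$

*Proof.* Put $g=\nabla d(\xi)$ and $e=A\mu-g$. Since $D_\rho(\mu,\cdot)$ is affine, both $\Gamma$ and $\Delta(\mu,\cdot)$ are nonnegative and $L_d$-smooth. Their gradients at $\xi$ are $g$ and $-e$, which gives the bounds on $a$ and $b$.

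Now apply (5) with $y=g+e$. For $\Gamma$ this is the claim. For $\Delta(\mu,\cdot)$, the inequality $\|g+2e\|^2\le3\|g\|^2+6\|e\|^2$ bounds the increase by $3a+5b\le3a+5\Delta(\mu,\xi)$. ∎

If $\bar\mu$ maximizes $D_\rho(\cdot,\xi)$, the bound on $b$ shows that $\nabla d(\xi)=A\bar\mu$. By (2), it follows that $b\le K$ for every $\mu\in\mathcal I$.

**Lemma A.2** (Lower bound on the gradient)**.** *For every $\xi$, we have $a\ge\kappa_0\min\{\Gamma(\xi),K\}$.*

*Proof.* Write a maximizer $\bar\mu$ of $D_\rho(\cdot,\xi)$ as

$$
\bar\mu=(1-\eta)\nu+\eta\,\omega,\qquad \nu\in\mathcal L,\quad\omega\in\mathcal I,\quad\eta\in[0,1],
$$

with $\eta$ as small as possible. The minimum exists by compactness. If $\eta=0$, then $\bar\mu\in\mathcal L$ and $\Gamma(\xi)=0$, so assume $\eta>0$.

The face $\{\mu\in\mathcal I:\operatorname{supp}\mu\subseteq\operatorname{supp}\omega\}$ contains no $\nu'\in\mathcal L$. Otherwise $\omega=\epsilon\nu'+(1-\epsilon)\omega'$ for some small $\epsilon>0$ and $\omega'\in\mathcal I$, and merging $\nu'$ with $\nu$ would lower $\eta$ to $(1-\epsilon)\eta$. Hence

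$$
\|\nabla d(\xi)\|=\|A\bar\mu\|=\eta\|A\omega\|\ge\eta\delta,\qquad\text{that is,}\qquad a\ge\kappa_0K\eta^2 .
$$

This settles the case $\eta=1$. If $\eta<1$, the function $\varphi(u):=D_\rho((1-u)\nu+u\omega,\xi)$ attains its maximum over $[0,1]$ at the interior point $\eta$, so $\varphi'(\eta)=0$. Since $\varphi$ is $2K$-smooth and $\varphi(0)=D_\infty(\nu)\le D^\star$,

$$
\Gamma(\xi)\le\varphi(\eta)-\varphi(0)\le K\eta^2\le a/\kappa_0 . \qquad∎
$$

### A.2 Proof of Theorem 1

Define $\theta>0$ by $e^{-\theta K}=r$, and let

$$
W_t:=\big(e^{\theta\Gamma_t}-1\big)+\frac{r\theta}{3}\,e^{\theta\Gamma_t}\Delta_t^0 .
$$

We show that $\mathbb E_t[W_{t+1}]\le qW_t$.

Take $a$ and $b$ at $(\hat\mu^t,\xi^t)$. Since $b\le K$ and $b\le\hat\Delta_t$, we have $e^{\theta b}\le1/r$ and $e^{\theta b}\le1+\theta b\,e^{\theta b}\le1+\theta\hat\Delta_t/r$. We use in turn Lemma A.1, the inequality $1+x+y\le(1+x)e^y$ for $x,y\ge0$, and these two bounds:

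$$
\begin{aligned}
1+W_{t+1}&\le e^{\theta(\Gamma_t-a+b)}\big(1+2\theta\hat\Delta_t+r\theta a\big)\\
&\le e^{\theta\Gamma_t-(1-r)\theta a}\;e^{\theta b}\big(1+2\theta\hat\Delta_t\big)\\
&\le e^{\theta\Gamma_t-(1-r)\theta a}\big(1+3\theta\hat\Delta_t/r\big).
\end{aligned}
$$

Both $\Gamma_t$ and $a$ are determined before the $t$-th call to $\mathcal A$. So (1) and $3\beta/r\le r^2/3$ give

$$
\mathbb E_t[W_{t+1}]\le\big(e^{\theta\Gamma_t-(1-r)\theta a}-1\big)+r\cdot\frac{r\theta}3\,e^{\theta\Gamma_t}\Delta_t^0 .
$$

The second term of $W_t$ has been multiplied by $r$. For the first term, put $p=(1-r)\kappa_0\in(0,1)$ and apply Lemma A.2.

- If $\Gamma_t\le K$, it is at most $e^{(1-p)\theta\Gamma_t}-1\le(1-p)(e^{\theta\Gamma_t}-1)$, by convexity.
- If $\Gamma_t>K$, it is at most $r^pe^{\theta\Gamma_t}-1\le r^p(e^{\theta\Gamma_t}-1)$.

Each of $r$, $1-p$ and $r^p$ is at most $1-p(1-r)=q$, the last by Bernoulli's inequality. Hence $\mathbb E[W_t]\le q^{t-1}W_1$. The theorem follows from

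$$
\tfrac\theta3\big(3\Gamma_t+r\Delta_t^0\big)\le W_t\le\tfrac\theta3\,e^{\theta\Gamma_t}\big(3\Gamma_t+r\Delta_t^0\big)
$$

and $e^{\theta\Gamma_1}\le e^{\theta K}=1/r$. ∎

### A.3 Proof of Corollary 1

The characteristic polynomial $\chi(x)=(x-6\beta)(x-1+\kappa)-3\beta$ is negative at $1-\kappa$, so $\lambda_{\max}(\beta)>1-\kappa\ge15/16$.

If $\beta\le3/64$, Theorem 1 with $r=3/4$ reads

$$
\mathbb E[4\Gamma_t+\Delta_t^0]\le\tfrac43(1-\kappa)^{t-1}(4\Gamma_0+\hat\Delta_0). \tag{6}
$$

Since $\mathbb E\hat\Delta_t\le\mathbb E\Delta_t^0$, the claim holds with the constant $\frac43\cdot\frac{16}{15}\sqrt{17}<6$.

If $\beta>3/64$, then $\chi(1)<\kappa-3\beta<0$. Thus $\lambda_{\max}(\beta)>1$, and the claim only limits growth. The steps $A\hat\mu^t/L_d$ are bounded, so $\|\xi^t\|$, $\Gamma_t$ and $\hat\Delta_t$ are deterministically $O(t)$. This suffices unless $\Gamma_0=\hat\Delta_0=0$. In that case (1) and Lemma A.1 keep both gaps at zero almost surely. ∎

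## B Proofs of Corollaries 2 and 3

*Proof of Corollary 2.* Theorem 1 with $r=(9\beta)^{1/3}$ gives $\mathbb E[\Gamma_t+\hat\Delta_t]=O(q^t)$. By Lemma A.1 and the definitions,

$$
\|A\hat\mu^t\|^2\le4L_d(a+b)\le4L_d(\Gamma_t+\hat\Delta_t),
$$

$$
D_\infty(\hat\mu^t)-D^\star=\Gamma_t-\hat\Delta_t-\langle\xi^t,A\hat\mu^t\rangle+\tfrac1{2\rho}\|A\hat\mu^t\|^2 .
$$

As $\|\xi^t\|=O(t)$, each of the four quantities $X_t$ in the statement satisfies $\mathbb EX_t=O(tq^{t/2})$. For $\sqrt q<\tilde q<1$, the sum $\sum_tX_t/\tilde q^{\,t}$ has finite expectation. Hence $X_t=O(\tilde q^{\,t})$ almost surely. ∎

*Proof of Corollary 3.* Condition (1) holds with $\beta=3/64$, and $\mathbb E\Delta_t^s\le\mathbb E\Delta_t^0$. So (6) bounds the left-hand side by $2(4\Gamma_0+\hat\Delta_0)(1-\kappa)^t$. Since $n\le tT_{\rm in}$, Bernoulli's inequality gives $(1-\kappa)^t\le(1-\kappa/T_{\rm in})^n$.

The two choices of $T_{\rm in}$ are admissible because $\kappa/12$ and $e^{-4}$ are below $3/64$. They are at most $2\log(12/\kappa)/\pi$ and $5/\pi$, respectively. ∎

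## C Proofs of Propositions 1 and 2

Fix $\mu\in\mathcal I$ and $\xi$. Let

$$
G_c:=\max_{u\in\triangle_c}\big[f_c(\mu_c)-f_c(u)-\langle\nabla_cS(\mu),u-\mu_c\rangle\big]\ge0,
$$

with maximizer $u_c$, and let $G:=\sum_cG_c$. The convexity of $S-\frac1{2\lambda}\|\Psi\cdot\|^2$ gives $S(\nu)\ge S(\mu)+\langle\nabla S(\mu),\nu-\mu\rangle+\frac1{2\lambda}\|\Psi(\nu-\mu)\|^2$. Therefore

$$
D_\rho(\nu,\xi)+\tfrac1{2\lambda}\|\Psi(\nu-\mu)\|^2\le D_\rho(\mu,\xi)+G\qquad\text{for all }\nu\in\mathcal I. \tag{7}
$$

In particular, $\Delta(\mu,\xi)\le G$.

*Proof of Proposition 1.* Compare the minimizer of (4) with $v=\mu_c+\alpha(u_c-\mu_c)$, where $\alpha=\sigma_c/(\sigma_c+L_c)$. By the smoothness of $S$ and the strong convexity of $f_c$, the update of block $c$ increases $D_\rho$ by at least

$$
\alpha G_c+\tfrac12\big(\sigma_c\alpha(1-\alpha)-L_c\alpha^2\big)\|u_c-\mu_c\|^2=\alpha G_c .
$$

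Averaging over $c$, the new point $\mu^+$ satisfies

$$
\Delta(\mu,\xi)-\mathbb E\,\Delta(\mu^+,\xi)\ge\pi G\ge\pi\Delta(\mu,\xi). \tag{8}
$$

Iterating gives the rate. ∎

*Proof of Proposition 2.* The first inequality in (8) implies $G\le\Delta(\mu,\xi)/\pi$. Completing the square in $P$ and using (7),

$$
P(w(\mu))=\max_{\nu\in\mathcal L}\Big[D_\rho(\nu,\xi)+\tfrac1{2\lambda}\|\Psi(\nu-\mu)\|^2\Big]\le d(\xi)+G\le D^\star+\Gamma(\xi)+\frac{\Delta(\mu,\xi)}\pi .
$$

Finally $\min P\ge D^\star$, because $\langle w,\Psi\nu\rangle+\frac\lambda2\|w\|^2\ge-\frac1{2\lambda}\|\Psi\nu\|^2$ for all $w$ and $\nu$. ∎

## D Proof of Proposition 3

Join a binary node 1 to a node 2 that has a single label. Take $\Psi=0$, $\gamma=\frac14$, $\rho=4$, $\ell_1=(\frac12,0)$, $\ell_2=0$ and $\ell_{12}=(0,\frac12)$. Parametrize $\mathcal I$ by

$$
\mu_1=\tfrac12(1+m+y,\ 1-m-y),\qquad \mu_{12}=\tfrac12(1+m-y,\ 1-m+y),\qquad |m|+|y|\le1 .
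$$

Then $A\mu=(y,-y,0)$. With $z:=\frac12+\xi_1-\xi_2$, we have $D_\rho-D^\star=zy-\frac12y^2-\frac14m^2$. So $\Gamma=z^2/2$ for $|z|\le1$, and $\Gamma=|z|-\frac12$ otherwise. With $L_d=2$, IDAL becomes

$$
z^{t+1}=z^t-\hat y^t,\qquad z^1=\tfrac12,\quad \hat y^0=0 .
$$

The exact inner solution has $m=0$ and $y$ equal to the projection of $z$ on $[-1,1]$. In (b) and (c) all outputs have $m=0$, so that $\Delta=(y-z)^2/2$ whenever $|z|\le1$.

**(a)** For each $t$, with positive probability SDCA draws node 1 first and then only node 2 until epoch $t$. The first update moves $y$ to a fixed value $y_0>0$, and the others change nothing. On this event $z^t=\frac12-(t-1)y_0$.

**(b)** Let $\mathcal A$ return $\hat y^1=\frac23$, and $\hat y^t=2z^t$ for $t\ge2$. For all $t\ge1$ we have $|\hat y^t-z^t|=\frac16$ and $|\hat y^{t-1}-z^t|\ge\frac12$, so (1) holds with $\beta=\frac19$. But $|z^t|=\frac16$ for all $t\ge2$.

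**(c)** Let $0<\epsilon\le1/e$, and draw an integer $N\ge0$ with $\Pr(N\ge t)=\epsilon^{\sqrt t}$. Let $\mathcal A$ return $\hat y^t=-1$ for $t\le N$ and the exact solution afterwards.

For $t\le N$ we have $z^t=t-\frac12$, so $\Gamma_t\ge\frac18$ and $\hat\Delta_t\le2t$. For $t>N$ we have $\hat\Delta_t=0$. Thus

$$
\mathbb E\Gamma_t\ge\tfrac18\epsilon^{\sqrt t},\qquad \mathbb E\hat\Delta_t\le2t\,\epsilon^{\sqrt t}.
$$

The first bound rules out linear convergence. It remains to check the averaged hypothesis.

After epoch $N$, the value $z^t$ decreases by unit steps to $z^{2N+1}=\frac12$, and then $z^{2N+2}=0$. At both of these epochs $\Delta_t^0=\frac18$. With $j=\lfloor(t-1)/2\rfloor$, we obtain

$$
\mathbb E\Delta_t^0\ge\tfrac18\Pr(N=j)=\tfrac18\epsilon^{\sqrt j}\big(1-\epsilon^{\sqrt{j+1}-\sqrt j}\big)\ge\frac{\epsilon^{\sqrt{t/2}}}{32\sqrt t}.
$$

Here we used $\sqrt{j+1}-\sqrt j\ge1/(2\sqrt t)$ and $1-e^{-x}\ge x/2$ on $[0,1]$. Hence $\mathbb E\hat\Delta_t/\mathbb E\Delta_t^0\le64\,t^{3/2}\epsilon^{\sqrt t/4}$. For $\epsilon$ small enough, this is at most $\beta$ for all $t\ge1$. ∎
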